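\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{Learning Edge Directions in Random Multi-Logit Networks:\\ A Threshold at $r^{5/3}$ Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a multi-logit Bayesian network whose variables have $r$ levels, each edge carries about $r^2$ coefficients. We determine how many samples are needed to learn the directed acyclic graph (DAG) when $r$ is large and the coefficients and intercepts are drawn independently from fixed, regular, compactly supported distributions. With observational data, any two fixed DAGs fall into one of three cases. If their skeletons differ, the threshold for distinguishing them is $n\asymp r$. If they share a skeleton but differ in a collider, shielded or not, the threshold is $n\asymp r^{5/3}$. Otherwise no test is consistent at any sample size. Thus the Markov equivalence class can be learned long after the skeleton, but long before any edge coefficient. Given the two distributions, a polynomial-time algorithm that uses only two-way tables finds all colliders from $O(r^{5/3}\log p)$ samples, for bounded in-degree and up to $p=\exp(r^{1/4})$ nodes. For fixed graphs and $r\le n\ll r^{5/3}$, adding $m$ uniformly randomized interventions per node reveals the directions at the threshold $nm\asymp r^2$.
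\end{abstract}

\section{Introduction}

A Bayesian network represents a joint distribution by a directed acyclic graph (DAG), and much of its appeal lies in the directions of the edges. For categorical variables with many levels, the obstacle to learning this graph is the number of parameters. \citet{GFZ} reduced that number by modeling each node with a multi-logit regression on its parents. An edge between two $r$-level variables then has about $r^2$ coefficients. Their asymptotic theory fixes $r$ and the number of nodes $p$, requires interventions on every node, and leaves high-dimensional observational data open. Two basic questions remain. Do the directions require as much data as the coefficients? And how much do interventions save?

Existing guarantees are of two kinds. The first kind obtains the graph by estimating the coefficients. \citet{DLA} give finite-sample results of this type for generalized linear DAGs with scalar edge weights. For undirected pairwise models, \citet{KM} and \citet{WSD} give worst-case bounds of order $r^5$ and $r^4$, up to logarithms. Accurate estimation of an edge cannot take fewer than order $r^2$ samples. The second kind relies on tests of conditional independence and assumes a lower bound on the relevant dependences \citep{KB}. Such tests can use fewer samples than there are cells in a table \citep{Batu,Paninski,CDKS}. Related methods were used by \citet{Acharya} to trade observational against interventional samples for two variables.

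Neither approach answers our questions for a network with unstructured coefficients. Adjacent variables in such a network are strongly dependent, but the dependence between variables two steps apart is only of order $r^{-1/2}$. This weak dependence is what separates $i\to j\to k$ from $i\to j\leftarrow k$, and a chi-square test needs about $r^2$ samples to see it.

In this paper we answer both questions for networks with independent random coefficients, under the regularity conditions (A1) and (A2) below. For fixed graphs and observational data we prove the following as $r\to\infty$.
\begin{itemize}
\item The skeleton appears at $n\asymp r$.
\item For $n\ll r^{5/3}$, all acyclic orientations of the skeleton are indistinguishable, by any method.
\item For $n\gg r^{5/3}$, every parent set with at least two members can be recovered. This determines the Markov equivalence class, and in general more.
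\item Graphs that agree in skeleton and in these parent sets cannot be consistently distinguished at any sample size.
\end{itemize}
For bounded in-degree, the positive results extend to $p\le\exp(r^{1/4})$ nodes at the cost of a factor $\log p$, so they cover $p\gg n$. We also find how many interventions are needed below the observational threshold.

The rate $r$ for the skeleton is the familiar rate of collision tests, and the product $nm$ in our result on interventions is familiar from testing with unequal samples \citep{BV}. Our main contribution is the threshold $r^{5/3}$, for which we know of no precedent. The upper bound uses a weighted count of triangles among the observed pairs of levels, in the spirit of the signed triangles of \citet{BDER}. The lower bound interpolates between two graphs and integrates by parts in the coefficients, as in the van Trees inequality \citep{GL}. It then uses an orthogonal expansion conditional on the coefficients, an idea from the work of \citet{SchW} and \citet{SohW} on low-degree estimation.

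Section~\ref{sec:model} sets up the model, Section~\ref{sec:algo} gives the algorithm, and Section~\ref{sec:thm} states the thresholds. Section~\ref{sec:disc} discusses their scope. The proofs are in the Appendix.

\section{Problem Formulation}\label{sec:model}

\subsection{Skeletons and colliders}

Let $\G$ be a DAG on $\{1,\ldots,p\}$, $p\ge2$, with parent sets $\Pi_j=\Pi_j^{\G}$. Its skeleton is the underlying undirected graph.

\begin{definition}
A \emph{collider} of $\G$ is a configuration $i\to j\leftarrow k$ with $i\ne k$. It is \emph{shielded} if $i$ and $k$ are adjacent. The word collider alone includes both cases.
\end{definition}

Two DAGs have the same colliders exactly when they have the same parent sets of size at least two. They are Markov equivalent exactly when they have the same skeleton and the same unshielded colliders \citep{VP}.

\subsection{A random multi-logit model}

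Each $X_j$ takes values in $[r]=\{1,\ldots,r\}$, $r\ge2$, and
\begin{equation}\label{eq:model}
P(X_j=y\mid X_{\Pi_j}=x_{\Pi_j})\;\propto\;\exp\Big\{\beta_{j0}(y)+\sum_{i\in\Pi_j}\beta_{ji}(y,x_i)\Big\}.
\end{equation}
This is the model of \citet{GFZ}, with one indicator for every level of a parent. The graph is arbitrary. The coefficients are drawn once, independently, and are not observed. Throughout the paper we assume:
\begin{itemize}
\item[(A1)] The edge coefficients $\beta_{ji}(y,x)$ have a common density that is supported on a compact interval, and is bounded above and away from zero on that interval.
\item[(A2)] The intercepts $\beta_{j0}(y)$ have a common compactly supported density $\varphi$ that is absolutely continuous on $\mathbb{R}$ and has finite Fisher information.
\end{itemize}
Neither density depends on $r$ or $p$.

Put $a_j=\exp\beta_{j0}$ and $W_{ji}=\exp\beta_{ji}$. Translating either density does not change \eqref{eq:model}, so we assume that the entries of $a_j$ and $W_{ji}$ have mean one. We write $W_{ij}(x,y)=W_{ji}(y,x)$ and $\xi_{ij}=W_{ij}-1$. Let $s>0$ be the variance of an entry of $W_{ji}$, let $\mu_l=\E\, a_j(y)^l$, and set
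\[
\theta=s^2\mu_2(\mu_2\mu_4-\mu_3^2).
\]
Since $a_j(y)$ is not constant, the Cauchy--Schwarz inequality gives $\theta>0$.

\subsection{Observational and interventional data}

Given the coefficients, the data are $n$ independent copies of $(I,X)$. The label $I$ equals each node with probability $\alpha\le1/(2p)$, and equals $0$ otherwise. If $I=0$, then $X$ follows the network. If $I=j$, the conditional distribution \eqref{eq:model} of node $j$ is replaced by the uniform distribution on $[r]$. Thus $m=\alpha n$ is the expected number of interventions per node, and $\alpha=0$ gives observational data.

Let $P_\G$ be the law of the whole data set, averaged over the coefficients. The smallest sum of error probabilities for a test of $\G$ against $\HH$ is $1-\TV(P_\G,P_\HH)$, where $\TV$ is the total variation distance.

\section{Algorithm}\label{sec:algo}

\subsection{A triangle statistic}

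Let $e_1,\ldots,e_r$ be the standard basis of $\mathbb{R}^r$. Given the coefficients, let $D_{ij}=r\operatorname{Cov}(e_{X_i},e_{X_j})$ under the observational distribution. From a block of $b$ pairs of rows $(X,X')$ we form the unbiased estimate
\begin{equation}\label{eq:Dhat}
\hat D_{ij}=\frac{r}{2b}\sum (e_{X_i}-e_{X_i'})(e_{X_j}-e_{X_j'})^T .
\end{equation}
Take four disjoint blocks of observational rows. The first three give $\hat D^1,\hat D^2,\hat D^3$. The fourth gives the empirical distribution $\hat P_j$ of $X_j$, and the weight
\[
\hat w_j(y)=\min\{r\hat P_j(y),\bar a\}-\mu_3/\mu_2 ,
\]
where $\bar a$ is the ratio of the largest to the smallest possible value of $a_j(y)$. For a path $i-j-k$ in the skeleton, define
\begin{equation}\label{eq:T}
\hat T_{ijk}=\tr\big(\hat D^1_{ij}\diag(\hat w_j)\hat D^2_{jk}\hat D^3_{ki}\big).
\end{equation}

Informally, $D_{ik}$ contains a component of norm $r^{-1/2}$ that passes through $j$, unless the path is a collider. The statistic uses the other two tables to look for this component. Its signal is of order $1/r$ and its noise is of order $(r/b)^{3/2}$, and these balance at $b\asymp r^{5/3}$. When $i$ and $k$ are adjacent, the other two corners of the triangle contribute signals of their own. The weight $\hat w_j$ cancels them.

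\subsection{Recovering the graph}

Below, $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. The constants $s,\mu_2,\mu_3,\mu_4,\bar a$ are treated as known.

\begin{algo}\label{alg}
Given $\eta\in(0,1/2)$, let $M=\lceil20\log(p/\eta)\rceil$. Divide the observational rows into $M$ groups of four equal blocks. For each node $i$, divide the rows with label $i$ into $M$ equal blocks, one per group, and compute $\hat D^{\mathrm{do}(i)}$ from each by \eqref{eq:Dhat}. Medians are taken over the groups.
\begin{enumerate}
\item Join $i$ and $j$ if the median of $\langle\hat D^1_{ij},\hat D^2_{ij}\rangle$ exceeds $s\mu_2^2/2$.
\item Declare a path $i-j-k$ to be a collider if the median of $\hat T_{ijk}$ is below $\theta/(2r)$.
\item If $\alpha>0$, orient an edge with $i<j$ as $i\to j$ if the median of $\langle\hat D^1_{ij},\hat D^{\mathrm{do}(i)}_{ij}\rangle$ exceeds $s\mu_2/2$, and as $j\to i$ otherwise.
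\end{enumerate}
\end{algo}

There is no search over orderings or parent sets. The running time is polynomial in $(n,p,r)$, with an exponent that does not depend on the in-degree.

\section{Sample Size Thresholds}\label{sec:thm}

Our main result classifies all pairs of DAGs.

\begin{theorem}\label{thm:main}
Assume (A1) and (A2). Fix two DAGs $\G$ and $\HH$ on the same nodes, let $\alpha=0$, and let $r\to\infty$ with $n=n(r)$.
\begin{itemize}
\item[(a)] Suppose the skeletons differ. Then $\TV(P_\G,P_\HH)\to0$ if $n/r\to0$, and $\TV(P_\G,P_\HH)\to1$ if $n/r\to\infty$.
\item[(b)] Suppose the skeletons agree and the colliders differ. Then $\TV(P_\G,P_\HH)\to0$ if $n/r^{5/3}\to0$, and $\TV(P_\G,P_\HH)\to1$ if $n/r^{5/3}\to\infty$.
\item[(c)] Suppose the skeletons and the colliders agree. Then $P_\G$ and $P_\HH$ are mutually contiguous for every sequence $n(r)$, so no test is consistent. Moreover $\TV(P_\G,P_\HH)\to0$ if $n/r^2\to0$.
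\end{itemize}
\end{theorem}

The thresholds follow from two finite-sample bounds whose constants do not depend on $p$ or on the out-degrees.

\begin{theorem}\label{thm:upper}
Assume (A1) and (A2), and let $\G$ have in-degree at most $d$. There is a constant $C$, depending only on $d$ and the two densities, with the following property. Suppose $r\ge C$ and $\log p\le r^{1/4}$, and put $L=\log(p/\eta)$. Then each statement below holds with probability at least $1-\eta-1/r$ over the coefficients and the data.
\begin{itemize}
\item[(a)] If $n\ge CrL$, Step 1 of Algorithm~\ref{alg} returns the skeleton.
\item[(b)] If $n\ge Cr^{5/3}L$, Steps 1 and 2 return the skeleton and the colliders.
\item[(c)] If $m\ge CL$ and $nm\ge Cr^2L^2$, Steps 1 and 3 return $\G$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:lower}
Assume (A1) and (A2). Let $\G$ and $\HH$ have in-degree at most $d$, and let their parent sets differ at no more than $q$ nodes. Let $\one_{\rm skel}$ and $\one_{\rm col}$ indicate that their skeletons and their colliders, respectively, differ. For $n\ge\log r$,
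\[
\TV(P_\G,P_\HH)\le C\left\{\frac{\sqrt n}{r}+\sqrt{\frac mr}+\frac{\sqrt{nm}}{r}
+\one_{\rm skel}\,\frac nr+\one_{\rm col}\,\frac{n^{3/2}}{r^{5/2}}\right\},
\]
where $C$ depends only on $d$, $q$ and the two densities.
\end{theorem}

\begin{corollary}\label{cor}
Assume (A1) and (A2). Fix distinct DAGs $\G$ and $\HH$ with the same skeleton, and let $r\to\infty$ with $r\le n=o(r^{5/3})$. Then $\TV(P_\G,P_\HH)\to0$ if $nm/r^2\to0$, and $\TV(P_\G,P_\HH)\to1$ if $nm/r^2\to\infty$.
\end{corollary}

\begin{remark}\label{rem:coef}
Even when $\G$ is known, the posterior mean of an entry of $W_{ji}$ has variance $O(n/r^2)$; see Appendix~\ref{app:end}. For a fixed graph and $r^{5/3}\ll n\ll r^2$, the colliders are therefore recovered while no such entry can be estimated appreciably better than by its prior mean.
\end{remark}

\begin{remark}
Shielded colliders are not determined by conditional independences. They are recoverable here because the mechanisms of different nodes are drawn independently. The same principle underlies the trace method of \citet{JHS} for linear relations between random vectors.
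\end{remark}

\begin{remark}
In the range of Corollary~\ref{cor}, more observational data reduce the number of interventions needed. For $n=r^{3/2}$ the threshold is $m\asymp\sqrt r$, so most levels of a node never have to be tried.
\end{remark}

\section{Discussions}\label{sec:disc}

For a random multi-logit network with many levels, the skeleton, the directions and the coefficients are statistical problems of different orders of difficulty. Between $r$ and $r^{5/3}$ observational samples, the data show every edge of a fixed graph and no direction. Above $r^{5/3}$, two-way tables recover every feature of the graph that can be recovered consistently at all. Since the lower bounds hold on average over the coefficients, they also hold in the worst case over any class that contains almost all draws.

Our results concern large $r$ and independent coefficients. Coefficient matrices with a strong low-rank part can transmit much more dependence along a path, and Theorem~\ref{thm:main} does not describe them. We have not shown that the factors $\log p$ in Theorem~\ref{thm:upper} are sharp, and we expect that $\log p$ in part (b) can be lowered to $(\log p)^{1/3}$. Whether a penalized likelihood estimator can reach the threshold $r^{5/3}$ is also open.

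\appendix
\section{Appendix: Proofs}

Integrals over levels are uniform averages, so $\int h(y)\,dy=r^{-1}\sum_yh(y)$. Densities of levels are taken with respect to the uniform distribution. Constants $C$ may change from line to line, and depend only on the quantities named in the theorem being proved.

The conditional density of node $j$ is $a_j(x_j)\prod_{i\in\Pi_j}W_{ji}(x_j,x_i)/Z_j(x)$, where
\[
Z_j(x)=\int a_j(y)\prod_{i\in\Pi_j}W_{ji}(y,x_i)\,dy .
\]
This density lies in $[1/C,C]$. The conditional density of a node given any set of earlier nodes in a topological order is an average of such values. Hence, for every value of the coefficients and of the label,
\begin{equation}\label{eq:bounded}
\text{the density $f_S$ of $X_S$ lies in $[C^{-|S|},C^{|S|}]$.}
\end{equation}

\subsection{Expansion of the two-way tables}\label{app:exp}

In Appendices~\ref{app:exp}--\ref{app:upper} we work under the assumptions of Theorem~\ref{thm:upper}. We set $W_{ik}=1$ and $\xi_{ik}=0$ for nonadjacent nodes. Put
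\[
\delta=\sqrt{\log(pr)/r},\qquad \pi_j=a_j\Big/\int a_j .
\]
Then $1/r\le\delta^2\le2r^{-3/4}$, so $\delta^3=o(1/r)$. The notation $O(\cdot)$ is uniform over nodes and levels. Each concentration bound below fails with probability at most $(pr)^{-c}$, where $c$ can be made large by enlarging the implied constant. We use at most $(pr)^{C}$ such bounds, so all hold together with probability at least $1-1/r$.

Hoeffding's inequality gives $\int\pi_j^l=\mu_l+O(\delta)$ for $l\le4$. From now on we condition on the intercepts. Suppose $\zeta_1,\ldots,\zeta_l$ are independent vectors with independent, centered, bounded entries, and that $h$ is independent of them. Applying Hoeffding's inequality to one variable at a time gives
\begin{equation}\label{eq:H}
\int h(x_1,\ldots,x_l)\,\zeta_1(x_1)\cdots\zeta_l(x_l)\,dx=O(\delta^l)\norm{h}_\infty .
\end{equation}

Let $\N_{ik}$ be the set of common neighbors of $i$ and $k$ that are not common children. Define
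\[
Q_c(x,z)=\int\pi_c(y)\xi_{ic}(x,y)\xi_{ck}(y,z)\,dy,\qquad \Gamma_{ik}=\sum_{c\in\N_{ik}}Q_c .
\]
If $k$ comes after $i$ in a topological order, then $\N_{ik}$ consists of the parents of $k$ that are adjacent to $i$. So $|\N_{ik}|\le d$, and $\Gamma_{ik}=O(\delta)$ by \eqref{eq:H}.

\begin{lemma}\label{lem:exp}
We have $f_k=\pi_k(1+O(\delta))$. For $i\ne k$, the function $\Delta_{ik}=f_{ik}-f_if_k$ satisfies
\[
\Delta_{ik}(x,z)=\pi_i(x)\pi_k(z)\{\xi_{ik}(x,z)+R_{ik}(x,z)\},
\]
where
\begin{equation}\label{eq:R}
R_{ik}=W_{ik}\Gamma_{ik}+\xi_{ik}\{u_1(x)+v_1(z)\}+u_2(x)+v_2(z)+O(\delta^2)
\end{equation}
and $u_1,u_2,v_1,v_2$ are $O(\delta)$. In particular $R_{ik}=O(\delta)$.
\end{lemma}

\begin{proof}
Let $k$ come after $i$, and put $S=\Pi_k\setminus\{i\}$. The function $h(x,x_S)=f_{\{i\}\cup S}(x,x_S)/\pi_i(x)$ is bounded, and it is independent of the edge coefficients of node $k$. Define
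\[
B(z,x_S)=\prod_{c\in S}W_{kc}(z,x_c)-1,\qquad
\rho(x,x_S)=\int\pi_k(y)\big[W_{ki}(y,x)\{1+B(y,x_S)\}-1\big]dy .
\]
The bracket is centered and independent across $y$, so $\rho=O(\delta)$. The conditional density of node $k$ is $\pi_kW_{ki}(1+B)/(1+\rho)$. Therefore
\begin{equation}\label{eq:four}
\frac{f_{ik}}{\pi_i\pi_kW_{ik}}=\int h\,(1-\rho+B-B\rho)\,dx_S+O(\delta^2).
\end{equation}

The first term is $f_i/\pi_i$. The second is a function of $x$ alone and is $O(\delta)$. For the third, expand $B$ into products of the $\xi_{kc}$ and use \eqref{eq:H}:
\begin{equation}\label{eq:third}
\int hB\,dx_S=\sum_{c\in S}\int\xi_{kc}(z,y)\frac{f_{ic}(x,y)}{\pi_i(x)}\,dy+O(\delta^2)=O(\delta).
\end{equation}
For the fourth, delete the summand $y=z$ from $\rho$, which changes it by $O(1/r)$. What remains is $O(\delta)$ and independent of $B(z,\cdot)$. So this term is $O(\delta^2)$ by \eqref{eq:H}.

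The same calculation without node $i$ gives $f_k=\pi_k(1+O(\delta))$ for every $k$. Then \eqref{eq:four} gives $f_{ic}=\pi_i\pi_cW_{ic}+O(\delta)$ for every pair. Insert this in \eqref{eq:third}. Its error term is independent of $\xi_{kc}$, and so contributes $O(\delta^2)$ by \eqref{eq:H}. Thus
\[
\int hB\,dx_S=\sum_{c\in S}\int\pi_c(y)\xi_{kc}(z,y)\,dy+\Gamma_{ik}(x,z)+O(\delta^2).
\]
It follows that $f_{ik}=\pi_i\pi_kW_{ik}\{1+u_1(x)+v_1(z)+\Gamma_{ik}\}+O(\delta^2)$ with $u_1,v_1=O(\delta)$. Subtracting $f_if_k$ gives \eqref{eq:R}.
\end{proof}

Note that $D_{ik}=\Delta_{ik}/r$. An $r\times r$ matrix with independent, centered, bounded entries has operator norm at most $C\sqrt r$ with probability at least $1-2e^{-r}$ \citep[Theorem 4.4.5]{Ver}. Together with Lemma~\ref{lem:exp}, this gives
\begin{equation}\label{eq:norms}
\norm{\xi_{ik}/r}_{\rm op}+\norm{R_{ik}/r}_F+\norm{D_{ik}}_{\rm op}\le C\delta,\qquad
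\norm{\xi_{ik}/r}_F+\norm{D_{ik}}_F\le C .
\end{equation}

\subsection{The population triangle}

\begin{lemma}\label{lem:tri}
For a path $i-j-k$ in the skeleton, let
\[
t(y)=\iint\Delta_{ij}(x,y)\Delta_{jk}(y,z)\Delta_{ki}(z,x)\,dx\,dz,\qquad w_j=\pi_j-\mu_3/\mu_2 .
\]
Then $\int|t|\le C\delta^2$ and $\int w_jt=(\theta/r)\one\{j\in\N_{ik}\}+O(\delta^3)$.
\end{lemma}

\begin{proof}
Expand each $\Delta$ by Lemma~\ref{lem:exp}. After integration against a bounded function of $y$, each of the eight terms is the trace of a product of three matrices, separated by bounded diagonal matrices. We use \eqref{eq:norms} and the inequality $|\tr(A_1A_2A_3)|\le\norm{A_1}_F\norm{A_2}_F\norm{A_3}_{\rm op}$, in which the operator norm may be placed on any factor. A term with one factor $R$ is $O(\delta^2)$, and a term with two or three is $O(\delta^3)$. The term with no $R$ is $O(\delta^2)$ for each $y$, by \eqref{eq:H} applied to $\xi_{ij}(\cdot,y)$ and $\xi_{jk}(y,\cdot)$. Integrating against the sign of $t$ proves the first claim.

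For the second claim, put $\lambda_i=\pi_i^2$, $\lambda_j=w_j\pi_j^2$, $\lambda_k=\pi_k^2$, and
\[
Q(x,z)=\int\lambda_j(y)\xi_{ij}(x,y)\xi_{jk}(y,z)\,dy=O(\delta).
\]
The term with no $R$ is $\iint\lambda_i\lambda_k\xi_{ik}Q$. Since $Q$ is independent of $\xi_{ik}$, Hoeffding's inequality over the $r^2$ entries shows that it is $O(\delta^3)$.

Next consider the term whose only factor $R$ is $R_{ik}$, namely $\iint\lambda_i\lambda_kR_{ik}Q$. By repeated use of \eqref{eq:H}, both $\int\lambda_kQ\,dz$ and $\int\lambda_k\xi_{ik}Q\,dz$ are $O(\delta^2)$ for each $x$. The same holds with the roles of $x$ and $z$ exchanged. So all parts of \eqref{eq:R} other than $W_{ik}\Gamma_{ik}$ contribute $O(\delta^3)$. It remains to evaluate
\[
\Psi_c=\iint\lambda_i\lambda_kW_{ik}Q_cQ,\qquad c\in\N_{ik}.
\]
Condition on $W_{jk}$ and $W_{ck}$. Then $Q(x,z)$ and $Q_c(x,z)$ have sub-Gaussian norm at most $C/\sqrt r$. Hence $\Psi_c$ is an average over $x$ of $r$ independent variables with sub-exponential norm at most $C/r$. By Bernstein's inequality, it is within $O(\delta/r)$ of its conditional mean. That mean is zero if $c\neq j$. If $c=j$, it equals
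\[
\frac sr\int\lambda_i\cdot\iint\lambda_j(y)\pi_j(y)\lambda_k(z)\xi_{jk}(y,z)^2\,dy\,dz .
\]
One more use of Hoeffding's inequality gives
\begin{equation}\label{eq:corner}
\iint\lambda_i\lambda_kR_{ik}Q=\one\{j\in\N_{ik}\}\frac{s^2}{r}\int\lambda_i\int\lambda_j\pi_j\int\lambda_k+O(\delta^3).
\end{equation}

The terms whose only factor $R$ is $R_{ij}$ or $R_{jk}$ vanish if $i$ and $k$ are not adjacent. Otherwise they are given by \eqref{eq:corner} with the nodes permuted. Their leading parts then contain the factor $\int\lambda_j=O(\delta)$, so they are $O(\delta^3)$. Finally, $\int\lambda_i$ and $\int\lambda_k$ equal $\mu_2+O(\delta)$, and $\int\lambda_j\pi_j=\mu_4-\mu_3^2/\mu_2+O(\delta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Lemma~\ref{lem:exp} and Hoeffding's inequality give
\[
\norm{D_{ij}}_F^2=s\mu_2^2\,\one\{i,j\text{ adjacent}\}+O(\delta).
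\]
Let $D^{\mathrm{do}(i)}_{ij}$ be the analogue of $D_{ij}$ under label $i$. It is zero if $j\to i$. If $i\to j$, apply Lemma~\ref{lem:exp} to the network in which $i$ has no parents and $a_i=1$. This is allowed because its proof uses only the boundedness of the intercepts. We obtain
\[
\langle D_{ij},D_{ij}^{\mathrm{do}(i)}\rangle=\iint\pi_i\pi_j^2\xi_{ij}^2+O(\delta)=s\mu_2+O(\delta).
\]

Fix coefficients for which all the bounds so far hold. By Chernoff's inequality, with probability at least $1-\eta/2$ there are at least $n/4$ observational rows and, in case (c), at least $m/2$ rows for each node. Condition on the labels. The numbers of pairs per block satisfy $b\ge n/(CL)$ for observational blocks and, in case (c), $b'\ge m/(CL)$ for interventional blocks.

Write $E=\hat D-D$ for the error of \eqref{eq:Dhat}. By \eqref{eq:bounded}, every fixed matrix $U$ satisfies the first of the inequalities
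\begin{equation}\label{eq:var}
\E\langle E,U\rangle^2\le\frac{C\norm U_F^2}{b},\qquad
\E\norm{UE}_F^2+\E\norm{EU}_F^2\le\frac{Cr\norm U_F^2}{b},\qquad
\E\norm E_F^2\le\frac{Cr^2}{b}.
\end{equation}
The other two follow by summing over entries. The statistic in Step 3 is thus unbiased, with variance at most $C\{1/b+1/b'+r^2/(bb')\}$. The same holds in Step 1 with $b'=b$. Under the hypotheses of the theorem these variances are as small as we wish. In case (c), Step 1 is covered because $m\le n$.

For Step 2, condition on $U=\diag(\hat w_j)$, which is bounded. Number the three tables in \eqref{eq:T} by $1,2,3$. Then
\[
\hat T_{ijk}-\int\hat w_jt=\tr(\hat D_1U\hat D_2E_3)+\tr(\hat D_1UE_2D_3)+\tr(E_1UD_2D_3).
\]
By \eqref{eq:norms}, a product of two of the $D$'s and a bounded diagonal matrix has Frobenius norm at most $C\delta$. Applying \eqref{eq:var} to one block at a time gives
\[
\E\Big(\hat T_{ijk}-\int\hat w_jt\Big)^2\le C\Big(\frac{\delta^2}{b}+\frac{r}{b^2}+\frac{r^3}{b^3}\Big).
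\]
This is an arbitrarily small multiple of $r^{-2}$ when $b/r^{5/3}$ is large. Moreover $\E|\hat w_j(y)-w_j(y)|\le C(\sqrt{r/b}+\delta)\le Cr^{-1/3}$ for each $y$. Lemma~\ref{lem:tri} then gives
\[
\E\Big|\int(\hat w_j-w_j)t\Big|\le C\delta^2r^{-1/3}=o(1/r).
\]
The same lemma shows that $\int w_jt$ is $o(1/r)$ for a collider and $(\theta+o(1))/r$ otherwise.

By the inequalities of Chebyshev and Markov, each statistic falls on the wrong side of its threshold with probability at most $1/8$. Its median does so with probability at most $e^{-9M/32}\le(\eta/p)^5$. A union bound over at most $2p^3$ decisions completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We may assume $n\le r^2$. We use two tools. The first is the covariance identity of \citet{CP}. If $p_W$ is the density of an entry $W$, put $\kappa(v)=\E[(W-1)\one\{W>v\}]/p_W(v)$. This function is bounded by (A1), and integration by parts gives, for smooth $h$,
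\begin{equation}\label{eq:stein}
\E[(W-1)h(W)]=\E[\kappa(W)h'(W)].
\end{equation}

The second tool concerns a Poisson process on a finite set, with intensity $\nu F$ with respect to a reference probability measure, where $F>0$. Let $T$ be a function of the process with values in $[0,1]$, and let $\Phi(F)=\E\,T$. For a function $h$ of $l$ points, define
\[
\Phi_l[h]=\sum_{\omega_1,\ldots,\omega_l}h(\omega_1,\ldots,\omega_l)F(\omega_1)\cdots F(\omega_l)\frac{\partial^l\Phi}{\partial F(\omega_1)\cdots\partial F(\omega_l)},
\qquad \norm h^2=\int h^2F^{\otimes l}.
\]

\begin{lemma}\label{lem:chaos}
$|\Phi_l[h]|\le\sqrt{l!}\,\nu^{l/2}\norm h$.
\end{lemma}

\begin{proof}
Let $\Lambda(u)$ be the likelihood ratio of $F(1+u)$ to $F$. Then $\Phi(F(1+u))=\E[T\Lambda(u)]$ and $\E[\Lambda(u)\Lambda(u')]=\exp(\nu\int uu'F)$. Let $Y$ be the result of applying $\sum h\,\partial^l/\partial u(\omega_1)\cdots\partial u(\omega_l)$ to $\Lambda$ at $u=0$. The first identity gives $\Phi_l[h]=\E[TY]$. Applying the same operator to the second identity, in both $u$ and $u'$, gives $\E Y^2=l!\,\nu^l\norm{h_{\rm sym}}^2$, where $h_{\rm sym}$ is the symmetrization of $h$. Now use $\norm{h_{\rm sym}}\le\norm h$ and the Cauchy--Schwarz inequality.
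\end{proof}

\paragraph{Step 1: an interpolation.}
Let $J$ be the set of nodes whose parents differ. Use the same intercepts for both graphs, and one array $W_e$ for each pair $e$ that is adjacent in either graph. A row is a point $\omega=(I,x)$. The reference measure is the law of $I$ times the uniform distribution. For $\KK\in\{\G,\HH\}$, the density of a row is
\[
f_\KK(\omega)=\prod_{j\ne I}\frac{a_j(x_j)}{Z_j^\KK(x)}\prod_e\{1+\gamma_e^\KK(I)\xi_e(x_e)\},
\]
where $\gamma_e^\KK(I)$ indicates that $e$ is an edge of $\KK$ that does not point to $I$.

For $j\in J$ and a nonempty subset $A$ of $\Pi_j^\G$ or of $\Pi_j^\HH$, put
\[
g_{jA}(x)=\int a_j(y)\prod_{i\in A}\xi_{ji}(y,x_i)\,dy,\qquad \tau_{jA}^\KK=\one\{A\subset\Pi_j^\KK\}.
\]
Then $Z_j^\KK=\int a_j+\sum_A\tau_{jA}^\KK g_{jA}$. Let $(\gamma,\tau)$ move linearly from $(\gamma^\G,\tau^\G)$ to $(\gamma^\HH,\tau^\HH)$ as $t$ goes from $0$ to $1$, and define
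\[
F_t(\omega)=\frac{\prod_{j\ne I}a_j(x_j)}{\prod_{j\notin J,\,j\ne I}Z_j(x)}\,
\prod_e\{1+\gamma_e(I)\xi_e(x_e)\}\,
\exp\Big\{-\sum_{j\in J,\,j\neq I}\sum_A\tau_{jA}g_{jA}(x)\Big\}.
\]
Only a bounded number of factors differ from those of $f_\G$, so $F_t/f_\G\in[1/C,C]$. By \eqref{eq:bounded}, the norm of a function of boundedly many coordinates can therefore be bounded, up to a constant, by its norm under the reference measure. We use this without further comment.

\paragraph{Step 2: the endpoints.}
Expanding the logarithm of $Z_j^\G$ gives $\log(F_0/f_\G)=\sum_{j\in J}(\int a_j-1)+\varepsilon$, where
\[
|\varepsilon|\le\one\{I\in J\}\Big|\int a_I-1\Big|+C\sum_{j\in J}(Z_j^\G-1)^2 .
\]
Both $\int a_j$ and $Z_j^\G(x)$ are averages of $r$ independent bounded variables with mean one. Hence $\E\int f_\G\varepsilon^2\le C(\alpha/r+1/r^2)$. The Kullback--Leibler divergence of $f_\G$ from $F_0/\int F_0$ is $\log\int f_\G e^{\varepsilon}-\int f_\G\varepsilon$, which is at most $C\int f_\G\varepsilon^2$ since $\varepsilon$ is bounded. By Pinsker's inequality, sampling from $F_0/\int F_0$ in place of $f_\G$ changes the law of the data by at most $C(\sqrt n/r+\sqrt{m/r})$ in total variation. The same holds for $F_1$ and $f_\HH$.

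Take $\nu=Cn$ so large that $\nu\int F_t\ge8n$ always. A Poisson process with intensity $\nu F_t$ then has at least $n$ points, except with probability at most $e^{-n}\le1/r$. Any test can be applied to $n$ of these points chosen at random. So it suffices to bound, for every $T$ and uniformly in $t$,
\[
\frac{d}{dt}\E\,\Phi(F_t)=\E\,\Phi_1[\partial_t\log F_t].
\]
Here and below, $\E$ averages over the coefficients. We have
\begin{equation}\label{eq:score}
\partial_t\log F_t=\sum_e\frac{\dot\gamma_e(I)\,\xi_e}{1+\gamma_e(I)\xi_e}-\sum_{j\in J}\sum_A\dot\tau_{jA}\one\{I\ne j\}g_{jA},
\end{equation}
with a bounded number of nonzero terms. We bound them one at a time, and write $F=F_t$.

\paragraph{Step 3: derivatives in the coefficients.}
Every array $W_{ji}$ that appears in a nonzero term of \eqref{eq:score} can be indexed so that $j\in J$ and $i\in\Pi_j^\G\cup\Pi_j^\HH$. Such an array enters no $Z_l$ with $l\notin J$. Otherwise $j$ would be a parent of $i$ in both graphs, and one graph would have a cycle.

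Let $u=W_{ji}(y,x)$ and $v=W_{jk}(y,z)$ be entries of two such arrays, with $i\ne k$. Put $\psi_u=\partial_uF/F$ and $\psi_{uv}=\partial_u\partial_vF/F$. Let $\chi(x,y)=\one\{x=y\}+1/r$. At a point $\omega'=(I',x')$,
\begin{equation}\label{eq:psi}
|\psi_u|\le C\chi(x_j',y)\chi(x_i',x),\qquad
|\psi_{uv}|\le C\chi(x_j',y)\chi(x_i',x)\chi(x_k',z).
\end{equation}
Indeed, $u$ enters $\log F$ in three ways. The edge factor has derivative at most $C\one\{x_j'=y,x_i'=x\}$. The terms $g_{jA}$ have derivative at most $C\one\{x_i'=x\}/r$. The terms $g_{iA}$ have derivative at most $C\one\{x_j'=y\}/r$. Next, $\psi_{uv}=\psi_u\psi_v+\partial_u\partial_v\log F$. Only the $g_{jA}$ contain both entries, and their mixed derivative is at most $C\one\{x_i'=x,x_k'=z\}/r$. This proves \eqref{eq:psi}. We also note that $\chi\le2$ and
\begin{equation}\label{eq:chi}
\int\chi(x,y)\,dy=\frac2r,\qquad \int\chi(x,y)\chi(x',y)\,dy\le\frac3r\chi(x,x').
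\end{equation}
In particular, $\chi$ has $L^2$ norm at most $Cr^{-1/2}$.

\paragraph{Step 4: terms with $|A|\ge2$.}
These have $\dot\tau_{jA}\ne0$ only if the colliders differ. Choose distinct $i,k\in A$. For each $\omega$ and $y$, the integrand of $g_{jA}$ is $(u-1)(v-1)$ times a bounded factor free of $u$ and $v$, where $u=W_{ji}(y,x_i)$ and $v=W_{jk}(y,x_k)$. Apply \eqref{eq:stein} in $u$ and in $v$ to the function $F(\omega)\,\partial\Phi/\partial F(\omega)$. The chain rule gives
\[
\E\,\Phi_1[\one\{I\neq j\}g_{jA}]=\E\big(\Phi_1[h_1]+\Phi_2[h_2]+\Phi_3[h_3]\big),
\]
where, for a bounded random function $c=c(\omega,y)$,
\begin{align*}
h_1(\omega)&=\int c\,\psi_{uv}(\omega)\,dy,\\
h_2(\omega,\omega')&=\int c\,\{\psi_u(\omega)\psi_v(\omega')+\psi_v(\omega)\psi_u(\omega')+\psi_{uv}(\omega')\}\,dy,\\
h_3(\omega,\omega',\omega'')&=\int c\,\psi_u(\omega')\psi_v(\omega'')\,dy .
\end{align*}
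By \eqref{eq:psi} and \eqref{eq:chi}, $|h_1|\le C/r$. Each of the three parts of $h_2$ is at most $C/r$ times a product of two of $\chi(x_i,x_i')$, $\chi(x_j,x_j')$ and $\chi(x_k,x_k')$. Finally,
\[
|h_3|\le\frac Cr\,\chi(x_i,x_i')\,\chi(x_j',x_j'')\,\chi(x_k'',x_k).
\]
Thus $\norm{h_1}\le C/r$, $\norm{h_2}\le C/r^2$ and $\norm{h_3}\le C/r^{5/2}$. By Lemma~\ref{lem:chaos} and $n\le r^2$, these terms contribute at most $C(\sqrt n/r+n^{3/2}/r^{5/2})$.

\paragraph{Step 5: terms with $A=\{i\}$.}
Here $g=g_{jA}$ is a function of the level of $i$ alone, and we absorb it into the intercepts $b_x=\beta_{i0}(x)$. At $\omega'=(I',x')$,
\[
\partial_{b_x}\log F=\one\{I'\ne i\}\big(\one\{x_i'=x\}-V_x(x')\big).
\]
Here $V_x=\partial_{b_x}\log Z_i$ if $i\notin J$, and $V_x=\partial_{b_x}\sum_{A'}\tau_{iA'}g_{iA'}$ if $i\in J$. In both cases $|V_x|\le C/r$, and $V_x(x')$ involves the array $W_{ji}$ at most through its row $x_j'$. Therefore
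\[
\one\{I'\ne j\}g(x_i')=\sum_xg(x)\,\partial_{b_x}\log F+h'+h'',
\]
where
\[
h'=\one\{I'\ne i\}\sum_xg(x)V_x,\qquad h''=(\one\{I'=i\}-\one\{I'=j\})\,g(x_i').
\]

Since $\E g(x)^2\le C/r$, we have $\E\norm{h''}^2\le C\alpha/r$. For $h'$, write
\[
\sum_xg(x)V_x=\frac1r\sum_{x,y}a_j(y)\xi_{ji}(y,x)V_x(x').
\]
The terms with $y=x_j'$ total at most $C/r$. The other entries $\xi_{ji}(y,x)$ are centered, and are independent of one another and of their multipliers. Their contribution has second moment at most $C/r^2$. Hence $\E\norm{h'}^2\le C/r^2$.

For the remaining part, let $\sigma=-\varphi'/\varphi$, and note that $g$ does not depend on any $b_x$. Integrate by parts in $b_x$, and then apply \eqref{eq:stein} to $u=W_{ji}(y,x)$. This gives
\[
\E\sum_xg(x)\,\partial_{b_x}\Phi=\E\sum_xg(x)\sigma(b_x)\Phi=\E\,\Phi_1[h],
\qquad h=\frac1r\sum_{x,y}\sigma(b_x)a_j(y)\kappa(u)\psi_u .
\]
By \eqref{eq:psi}, $|h(\omega')|\le(C/r)\sum_x|\sigma(b_x)|\chi(x_i',x)$. Since $\E\sigma(b_x)^2$ is finite by (A2), $\E\norm h^2\le C/r^2$. By Lemma~\ref{lem:chaos}, these terms contribute at most $C(\sqrt n/r+\sqrt{m/r})$.

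\paragraph{Step 6: the edge terms.}
Let $e=\{i,j\}$. For each $\omega$, put $u=W_e(x_e)$ and $\tilde F(\omega)=F(\omega)/\{1+\gamma_e(I)(u-1)\}$. The term for $e$ is
\[
\E\sum_\omega\dot\gamma_e(I)\,(u-1)\,\tilde F(\omega)\,\frac{\partial\Phi}{\partial F(\omega)} .
\]
The edge factor has been removed from $\tilde F$, so $|\partial_u\log\tilde F(\omega)|\le C/r$. By \eqref{eq:stein} and \eqref{eq:psi}, the term equals $\E(\Phi_1[h_1]+\Phi_2[h_2])$ with
\[
|h_1|\le C/r,\qquad |h_2|\le C|\dot\gamma_e(I)|\,\chi(x_i,x_i')\chi(x_j,x_j').
\]
Thus $\norm{h_2}\le C/r$. If the skeletons agree, then $\dot\gamma_e(I)=0$ unless $I\in e$, and so $\norm{h_2}\le C\sqrt\alpha/r$. These terms contribute at most $C(\sqrt n/r+\sqrt{nm}/r+\one_{\rm skel}\,n/r)$.

Adding the bounds from Steps 2, 4, 5 and 6 proves the theorem. \qed

\subsection{Proofs of the remaining statements}\label{app:end}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor}]
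The limits equal to one follow from Theorem~\ref{thm:upper}, with $\eta\to0$ slowly. In the corollary, note that $nm/r^2\to\infty$ forces $m\to\infty$. The limits equal to zero follow from Theorem~\ref{thm:lower}. We may assume $n\ge\log r$ because $\TV$ increases with $n$, and in the corollary $m/r\le nm/r^2$.

It remains to prove contiguity in part (c). The two graphs are Markov equivalent. If they are distinct, \citet{Chickering} shows that some edge $i\to j$ of $\G$ is reversed in $\HH$ and satisfies $\Pi_j^\G=\Pi_i^\G\cup\{i\}$. This edge belongs to no collider, so $\Pi_j^\G=\{i\}$ and $\Pi_i^\G=\varnothing$. Reversing it gives a DAG with the same skeleton and colliders that is closer to $\HH$. As contiguity is transitive, we may assume that $\G$ and $\HH$ differ only in this edge.

For coefficients $\beta$, let $F_\beta$ be the density proportional to $a_i(x_i)a_j(x_j)W_{ij}(x_i,x_j)$ times the conditional densities of the other nodes. The density under $\G$ is $F_{\beta'}$, where $\beta'$ is obtained by adding $c(x)=-\log Z_j(x)$ to each $\beta_{i0}(x)$. The vector $c$ is independent of $\beta_{i0}$. It satisfies $\E\sum_xc(x)^2\le C$, and $\max_x|c(x)|\to0$ in probability by Hoeffding's inequality.

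For a density with finite Fisher information, a product law and its translate by $c$ are mutually contiguous whenever $\sum_xc(x)^2$ is bounded and $\max_x|c(x)|\to0$ \citep[Chapter VI]{HS}. This holds along every such sequence of translations. We may therefore apply it conditionally on $c$, outside an event of arbitrarily small probability. So the laws of $\beta'$ and $\beta$ are mutually contiguous. Consequently $P_\G$ is mutually contiguous with the law of $n$ draws from $F_\beta$, whatever $n$ is. By symmetry, so is $P_\HH$.
\end{proof}

\begin{proof}[Proof of the claim in Remark~\ref{rem:coef}]
Let $u=W_{ji}(y,x)$, and let $\ell$ be the log-likelihood. By \eqref{eq:stein}, $\E[u-1\mid\text{data}]=\E[\kappa(u)\,\partial_u\ell\mid\text{data}]$. Given the coefficients, $\partial_u\ell$ is a sum of $n$ independent centered terms, each at most $C\chi(X_j,y)\chi(X_i,x)$ in absolute value. By \eqref{eq:bounded}, its second moment is at most $Cn/r^2$.
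\end{proof}

\end{document}
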